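# PAIRWISE OPTIMAL PARTITIONS INTO BASES OF MATROIDS

Claude

*Autonomous unpublished manuscript*

We consider partitions of a finite set into bases $S_1,\dots,S_k$ of $k$ given matroids and ask when an optimal partition can be found by improving two sets at a time. For the objective functions $\sum u_i c(S_i)$ we show that this works for all $u$ and $c$ if and only if the problem splits into independent pieces, each of which involves only two of the sets or has only size constraints. We also determine all complementary classes of matroids which admit a partition. For $k\ge 3$ equal matroids we prove a dichotomy: the Greedy partition either has minimum variance for all costs, or it approximates the minimum variance within no constant factor.

**Keywords.** Partitioning problems, matroids, Greedy algorithm, complementary class, partition polytope, minimum variance.

## 1. Introduction

Many problems of partitioning a set of numbers are solved by sorting, see e.g. Chakravarty, Orlin and Rothblum [5] and Hwang, Sun and Yao [10]. Let $E$ be a finite set with real costs $c(e)$, and write $c(S)=\sum_{e\in S}c(e)$. With a partition $P=(S_1,\dots,S_k)$ of $E$ and a vector $u\in\mathbb R^k$ we associate

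$$x(P):=(c(S_1),\dots,c(S_k)),\qquad F_u(P):=\sum_{i=1}^k u_i\,c(S_i). \tag{1}$$

The convex hull of the points $x(P)$ is the *partition polytope*. If only the sizes $|S_i|$ are prescribed, it is a generalized permutohedron, see Gao, Hwang, Li and Rothblum [8]. Every concave function of $x(P)$ is then minimized by one of $k!$ sorted partitions.

Burkard and Yao [4] required $S_i$ to be a basis of a matroid $M_i$. They passed from two sets to $k$ sets by treating one pair at a time, and they arrived at a Greedy algorithm. For this they assumed that the matroids form a *complementary class*, and they left the structure of such classes open.

In this paper we ask for the exact range of this method: *for which matroids is every partition optimal which cannot be improved on any two of its sets?*

We know of no earlier necessary and sufficient condition. The passage from pairs of sets to whole partitions was studied without matroid constraints by Hwang, Rothblum and Yao [9]. Flag matroids [2] describe when, for one fixed sequence of the sets, the optimum depends only on the order of the costs. Kawase, Kimura, Makino and Sumita [11] studied the complexity of optimal matroid partitions. For the opposite aim of making the sums $c(S_i)$ nearly equal, pairwise improvement works for $k$ copies of any matroid [1, 12].

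In Section 2 we introduce split families of partitions and show that the method works for them. In Section 3 we prove our main result, Proposition 3.7: among the families of partitions into bases, it works for no others. In Section 4 we show that a complementary class which admits a partition is a direct sum of dual pairs and of classes of uniform matroids. We also characterize these classes by a Greedy property. Finally, in Section 5 we determine, for $k\ge3$ equal matroids, when the method minimizes the variance, and we show that in all other cases its relative error is unbounded.

## 2. Pairwise optimal partitions

Let $k\geq 2$. Partitions are ordered and may contain empty sets. The elements of $S_i$ have *colour* $i$, and $(|S_1|,\dots,|S_k|)$ is the *shape* of $P$. The sets of a partition $P'$ are denoted by $S_i'$. We write $S-f+e$ for $(S\setminus\{f\})\cup\{e\}$.

**Definition 2.1** (*families and moves*). A *family* $\mathscr P$ is a nonempty set of partitions of $E$ of a common shape. It is the *matroid family* of $M_1,\dots,M_k$ if it consists of all partitions in which each $S_i$ is a basis of $M_i$.

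An *$i$-block* is a set which occurs as $S_i$ in some $P\in\mathscr P$. Colour $i$ is *possible* for $e$ if $e$ lies in an $i$-block. An *$ij$-move* at $P\in\mathscr P$ leads to a partition $P'\in\mathscr P$ with $S_l'=S_l$ for all $l\ne i,j$. A move which recolours exactly two elements is an *exchange*.

**Definition 2.2** (*pairwise optimal and Greedy partitions*). A partition is *pairwise optimal* if no move decreases the objective function. It is a *Greedy partition* for the sequence $i_1,\dots,i_k$ of the colours if it minimizes $(c(S_{i_1}),\dots,c(S_{i_k}))$ lexicographically over $\mathscr P$.

Thus the Greedy partition looks ahead: it only uses sets which can be completed to a feasible partition. Even so it need not be optimal.

**Example 2.3.** Let $e_1,\dots,e_6$ have costs $0,1,2,3,8,9$. Let $M_1=M_2=M_3$ have as bases all pairs except $\{e_3,e_4\}$, and let $u=(2,1,0)$. The Greedy partition $(\{e_1,e_2\},\{e_3,e_5\},\{e_4,e_6\})$ is pairwise optimal and has value $12$. The partition $(\{e_1,e_3\},\{e_2,e_4\},\{e_5,e_6\})$ has value $8$.

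**Definition 2.4** (*split family*). A family is *free* if it consists of all partitions of one shape. It is *two-coloured* if its shape has at most two nonzero entries. A family $\mathscr P$ is *split* if $E$ is the disjoint union of *pieces* $K_t$, each carrying a free or two-coloured family $\mathscr P_t$, such that

$$P\in\mathscr P\iff (S_1\cap K_t,\dots,S_k\cap K_t)\in\mathscr P_t\ \text{ for all } t.$$

Different pieces may use different pairs of colours. A two-coloured piece of a matroid family can carry an arbitrary matroid intersection problem.

**Definition 2.5** (*transfer property*). A family has property (T) if, for every $P\in\mathscr P$, all $i\neq j$ and every $i$-block $X$, some $ij$-move at $P$ yields

$$X\cap(S_i\cup S_j)\subseteq S_i'.$$

It has property (T₀) if this holds whenever $X\subseteq S_i\cup S_j$. In that case $S_i'=X$.

We denote the unit vectors of $\mathbb R^k$ by $\mathbf e_i$ and put $Q_c:=\operatorname{conv}\{x(P):P\in\mathscr P\}$.

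**Proposition 2.6.** *For any family, each of the following statements implies the next one.*

(a) *The family is split.*

(b) *For all $c$ and $u$, every pairwise optimal partition minimizes $F_u$.*

(c) *For all $c$ and $u$, every Greedy partition for a sequence with $u_{i_1}\ge\dots\ge u_{i_k}$ minimizes $F_u$.*

(d) *For all $c$, the polytope $Q_c$ is a generalized permutohedron, i.e., each of its edges is parallel to some $\mathbf e_i-\mathbf e_j$.*

(e) *The family has property* (T).

**Proof.** (a)⇒(b). The function $F_u$ is a sum over the pieces. Every change within a two-coloured piece is a move, so a pairwise optimal partition is optimal on such a piece. Exchanging $e\in S_i$ and $f\in S_j$ changes $F_u$ by

$$(u_i-u_j)(c(f)-c(e)). \tag{2}$$

On a free piece all these numbers are nonnegative. By the rearrangement inequality the partition is optimal there too.

(b)⇒(c). Let $i$ precede $j$ in the sequence. An $ij$-move at a Greedy partition cannot decrease $c(S_i)$, and it changes $F_u$ by $(u_i-u_j)(c(S_i')-c(S_i))\ge0$. So Greedy partitions are pairwise optimal.

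(c)⇒(d). This is the usual argument for generalized permutohedra. If $u$ has distinct entries, one point of $Q_c$ is optimal for all vectors near $u$. It is therefore the only optimal point for $u$. The vectors $u$ for which a given edge is optimal form a $(k-1)$-dimensional cone orthogonal to that edge. This cone is thus covered by the hyperplanes $u_i=u_j$, and hence lies in one of them.

(d)⇒(e). We may take $i=1$, $j=2$. Put $U:=S_1\cup S_2$ and choose $N>k|E|$. Let $c$ be $-N$ on $X\cap U$, zero on $U\setminus X$, and $l$ on $S_l$ for $l\ge3$. Choose $u_1>\dots>u_k$ and an optimal vertex $x(P')$. Every edge leaving this vertex has a direction $\mathbf e_p-\mathbf e_q$ with $p<q$. Therefore $x(P')$ minimizes each sum $x_1+\dots+x_t$ over $Q_c$.

For $t\ge2$ the set $S_1\cup\dots\cup S_t$ is the only cheapest set of its size. So $P'$ arises from $P$ by a $12$-move. For $t=1$ we get

$$c(S_1')\le c(X)<-N(|X\cap U|-1),$$

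which forces $X\cap U\subseteq S_1'$. □

**Lemma 2.7.** *Assume* (T). *Let $(X_1,\dots,X_k)$ be a partition of $E$ in which each $X_i$ is an $i$-block. Then it belongs to $\mathscr P$ and can be reached by moves from any $P\in\mathscr P$.*

**Proof.** Suppose that $S_l=X_l$ for $l<i$. Apply (T) to $X_i$ with $j=i+1,\dots,k$ in turn. No element of $X_i$ loses colour $i$, so at the end $S_i=X_i$. □

For arbitrary families the implications of Proposition 2.6 cannot all be reversed.

**Example 2.8.** Assign three fixed disjoint pairs to three colours in all six ways. This family fulfills (b), since the pairs behave like single elements. It is not split, since every element has three possible colours and there is no exchange.

## 3. Exchange graphs and split families

We now show that no such example arises from matroids. Throughout this section $\mathscr P$ is a matroid family. We use two classical facts, see Brualdi [3] and Schrijver [13, Chapter 39]. Let $B$ be a basis and $|B'|=|B|$. Consider the bijections $\varphi:B'\setminus B\to B\setminus B'$ for which all sets $B-\varphi(e)+e$ are bases. If $B'$ is a basis, there is such a bijection. If there is exactly one, then $B'$ is a basis.

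The *exchange graph* $D(P)$ has vertex set $E$. For $f\in S_i$ and $e\notin S_i$ it has an arc $e\to f$ if $S_i-f+e$ is a basis of $M_i$. Cycles are always directed and simple. We write $e\leftrightarrow f$ if both arcs are present, that is, if $e$ and $f$ can be exchanged. The first lemma is standard in matroid partitioning.

**Lemma 3.1.** (i) *If $P,P'\in\mathscr P$, the recoloured elements split into cycles of $D(P)$ on which every element receives the colour of its successor.*

(ii) *If $b$ lies on a cycle $Z$ of $D(P)$, some $P'\in\mathscr P$ arises from $P$ by giving $b$ and certain further elements of $Z$ the colours of their successors on $Z$.*

**Proof.** For (i), combine the bijections $S_i'\setminus S_i\to S_i\setminus S_i'$.

For (ii), consider those arcs $e\to f$ between elements of $Z$ for which $f$ has the colour of the successor of $e$. Let $b=v_0,v_1,\dots,v_p=b$ be a shortest cycle through $b$ made of such arcs, and give $v_s$ the colour of $v_{s+1}$. If $s<t$ and $v_{s+1},v_{t+1}$ have the same colour, there is no arc $v_s\to v_{t+1}$. Hence the bijection is unique for each colour, and all new sets are bases. □

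**Lemma 3.2.** *Assume* (T₀).

(i) *If $f\in S_i$, $e\notin S_i$ and $S_i-f+e$ is an $i$-block, then $e\leftrightarrow f$.*

(ii) *Let $Z$ be a cycle on which all elements of $S_i$ have their predecessors in $S_j$, and let $b$ be one of these predecessors. Then some $ij$-move gives $b$ colour $i$ and recolours only elements of $Z\cap S_i$ and their predecessors. In particular, an element which is the only one of its colour on a cycle can be exchanged with its predecessor.*

(iii) *If $a\leftrightarrow b\leftrightarrow g$ and the three colours are different, then $a\leftrightarrow g$.*

**Proof.** (i) is a special case of (T₀).

For (ii), Lemma 3.1(ii) yields an $i$-block which contains $b$ and differs from $S_i$ only in the stated elements. It lies in $S_i\cup S_j$, so (T₀) applies.

For (iii), let $a,b,g$ have colours $1,2,3$, and let $P'$ arise by exchanging $a$ and $b$. Since $S_3-g+b$ is a $3$-block, (i) shows that $b$ and $g$ can be exchanged at $P'$. This produces the $1$-block $S_1-a+g$. Now apply (i) at $P$. □

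The connected components of the undirected graph $\leftrightarrow$ are called the *components of $P$*. A component is *rich* if it contains at least three colours.

**Lemma 3.3.** *Assume* (T₀), *and let $\Omega$ be a rich component of $P$.*

(i) *Any two elements of $\Omega$ with different colours can be exchanged.*

(ii) *If $P'$ arises from $P$ by a move, then $\Omega$ lies in one component of $P'$.*

**Proof.** Some element of $\Omega$ has neighbours of two colours, for otherwise two colours would alternate throughout $\Omega$. By Lemma 3.2(iii) we get a triangle. Let $\Omega_0\subseteq\Omega$ be a maximal set which contains this triangle and has the property stated in (i).

Suppose that $v\notin\Omega_0$ has a neighbour $w\in\Omega_0$. By Lemma 3.2(iii), $v$ is adjacent to all elements of $\Omega_0$ whose colour differs from those of $v$ and $w$. There is such an element. Using it in place of $w$, we see that $v$ is also adjacent to all elements of $\Omega_0$ with the colour of $w$. This contradicts maximality, so $\Omega_0=\Omega$.

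For (ii), choose a colour $l$ of $\Omega$ which the move does not involve. For $g\in\Omega\cap S_l$ and $e\in\Omega\setminus S_l$, the set $S_l-g+e$ is an $l$-block by (i). As $S_l'=S_l$, Lemma 3.2(i) gives $e\leftrightarrow g$ at $P'$. □

The next three lemmas use the full transfer property. We call an element *mobile* if it has at least three possible colours. By Lemma 3.3(i), all elements of a rich component are mobile.

**Lemma 3.4.** *Assume* (T). *If $b$ is mobile and $a\leftrightarrow b$ at $P$, then the component of $b$ is rich.*

**Proof.** Let $a\in S_1$ and $b\in S_2$, and let colour $3$ be possible for $b$. Let $P'$ arise by exchanging $a$ and $b$. By Lemma 3.2(i) it suffices to find $g\in S_3$ such that $S_3-g+b$ is a $3$-block. This claim is symmetric in $P$ and $P'$.

By (T), $b$ can be given colour $3$ by a $23$-move at $P$, and also by a $13$-move at $P'$. Among all moves of these two kinds choose one for which the set $C$ of elements leaving $S_3$ is smallest. By symmetry we may assume that it is a move at $P$. Let $Y$ be the resulting $3$-block.

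By Lemma 3.1(i) there is a $g\in C$ with $g\to b$ in $D(P)$. Since $S_2'-a+g=S_2-b+g$, we have

$$g\to a\to b\quad\text{in } D(P'). \tag{3}$$

Now apply (T) to $Y$ at $P'$. We get a $13$-move which gives $b$ colour $3$ and removes only elements of $C$ from $S_3$. Let $W$ be its cycle through $b$. By Lemma 3.1(ii), some $13$-move at $P'$ gives $b$ colour $3$ and recolours only elements of $W$. The choice of $C$ therefore implies $C\subseteq W$.

Follow $W$ from $b$ to $g$ and return by (3). On this cycle $a$ is the only element of colour $2$. So $g\leftrightarrow a$ at $P'$ by Lemma 3.2(ii), and $g\leftrightarrow b$ at $P'$ by Lemma 3.2(iii). Thus $S_3-g+b$ is a $3$-block. □

**Lemma 3.5.** *Assume* (T). *Every mobile element $b$ lies in a rich component of some partition.*

**Proof.** Let $b\in S_2$, and let colours $1$ and $3$ be possible for $b$. By (T) there is a $12$-move from $P$ to some $P'$ which gives $b$ colour $1$. Likewise there is a $23$-move from $P$ to some $P''$ which gives $b$ colour $3$. Choose them so that their sets $Z$ and $W$ of recoloured elements are minimal. By Lemma 3.1, both $Z$ and $W$ are single cycles.

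We claim that $Z\cap W=\{b\}$. Otherwise follow $Z$ from $b$ to the first further element $b'$ of $W$, and return to $b$ along $W$. Lemma 3.2(ii), applied to this cycle, yields a $12$-move which gives $b$ colour $1$ and recolours only elements of $Z-b'$. This contradicts the choice of $Z$.

It follows that $S_1'\cap(S_1''\cup S_2'')=S_1'-b$. Apply (T) to the $1$-block $S_1'$ at $P''$, with $j=2$. We obtain a $1$-block which contains $S_1'-b$ but not $b$. By Lemma 3.2(i), $b$ takes part in an exchange at $P'$. Now Lemma 3.4 applies. □

**Lemma 3.6.** *Assume* (T), *and let $\Omega$ be a rich component of some partition. Then:*

(i) *$\Omega$ is a rich component of every partition, and $\mathscr P$ is invariant under all permutations of $\Omega$.*

(ii) *The numbers $|S_i\cap\Omega|$ are the same for all $P\in\mathscr P$.*

**Proof.** After a move, $\Omega$ lies in a component $\Omega'$ by Lemma 3.3(ii). This component is rich by Lemma 3.4, so the reverse move shows that $\Omega'=\Omega$. By Lemma 2.7, $\Omega$ is a rich component of every partition. By Lemma 3.3(i), every transposition within $\Omega$ then preserves $\mathscr P$. This proves (i).

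If (ii) fails, some move changes these numbers. Choose such a move which recolours as few elements as possible. We may assume that it is a $12$-move at $P$ with

$$S_1'=(S_1\setminus A)\cup B,\qquad A\subseteq S_1,\quad B\subseteq S_2,\quad |B\cap\Omega|>|A\cap\Omega|.$$

Let $b\in B\cap\Omega$. An element of $A\cap\Omega$ could be exchanged back against $b$, which would give a smaller move. Hence $A\cap\Omega=\emptyset$.

Choose $g\in\Omega$ of a third colour, say $3$. By (i), $S_1'-b+g$ is a $1$-block. So (T) yields a $13$-move at $P$ which gives $g$ colour $1$ and removes only elements of $A$ from $S_1$. Let $W$ be its cycle through $g$. By Lemma 3.1(ii), some $13$-move gives $g$ colour $1$ and recolours only elements of $W$. This move increases $|S_1\cap\Omega|$. By minimality, $A\subseteq W$.

By Lemma 3.1(i) there are $a,a'\in A$, possibly equal, with $a\to b\to a'$. Return from $a'$ to $a$ along $W$. On this cycle $b$ is the only element of colour $2$, so $a\leftrightarrow b$. But then $a\in A\cap\Omega$, a contradiction. □

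We can now prove the main result.

**Proposition 3.7.** *Let $M_1,\dots,M_k$ be arbitrary matroids on $E$ which admit a partition of $E$ into bases. For their matroid family, the statements* (a)–(e) *of Proposition 2.6 are equivalent.*

**Proof.** It remains to show that (T) implies that the family is split. By Lemmas 3.5 and 3.6 the rich components partition the set of mobile elements. Each carries a free family, and its colouring can be changed without affecting other elements. An element with only one possible colour is a free piece by itself.

Let $E_{ij}$ be the set of elements whose possible colours are exactly $i$ and $j$. Only $ij$-moves recolour elements of $E_{ij}$, and all other elements which they recolour are mobile. By Lemmas 3.6(ii) and 2.7, the number $|S_i\cap E_{ij}|$ is therefore constant on $\mathscr P$.

Let $P,P^*\in\mathscr P$. By (T), some $ij$-move at $P$ yields $S_i'\cap E_{ij}\supseteq S_i^*\cap E_{ij}$. Since the sizes agree, $P'$ and $P^*$ coincide on $E_{ij}$. All other changes take place in rich components and can be undone by Lemma 3.6. So the colouring of $E_{ij}$ can be chosen independently of the rest, and the sets $E_{ij}$ are two-coloured pieces. □

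## 4. Complementary classes of matroids

Following Burkard and Yao [4], we call $M_1,\dots,M_k$ a *complementary class* if their ranks add up to $|E|$ and pairwise disjoint bases of any $k-1$ of them always leave a basis of the remaining one. The second condition is void if there is no partition into bases, so we exclude this case. A *separator* of a matroid $M$ is a set $K$ with $M=M|K\oplus M|(E\setminus K)$.

**Proposition 4.1.** *Let $M_1,\dots,M_k$ admit a partition of $E$ into bases. They form a complementary class if and only if $E$ is a disjoint union of common separators $K$, each of one of the following kinds:*

(i) *all matroids $M_i|K$ are uniform;*

(ii) *two of the matroids $M_i|K$ are dual to each other, and the others have rank zero.*

**Proof.** The condition is sufficient. Indeed, the ranks on each $K$ add up to $|K|$, and the defining property is immediate on separators of either kind.

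Conversely, let the class be complementary. A basis $X\subseteq S_i\cup S_j$ of $M_i$ is disjoint from all $S_l$ with $l\ne i,j$. Hence $(S_i\cup S_j)\setminus X$ is a basis of $M_j$. So (T₀) holds, and $e\to f$ always implies $f\to e$.

A set is a separator if and only if no fundamental circuit of a fixed basis meets both the set and its complement. The fundamental circuit of $e$ with respect to $S_i$ consists of $e$ and the elements $f\in S_i$ with $e\to f$. Therefore the components of $P$ are the minimal nonempty common separators. In particular, neither the components nor their shapes depend on $P$.

If a component $K$ is rich, Lemma 3.3(i) applies at every partition. So all permutations of $K$ preserve $\mathscr P$, which gives (i). A component with one colour is a single element and is also of kind (i). If $K$ has just the colours $i$ and $j$, we may replace $S_i\cap K$ by any basis of $M_i|K$. Its complement in $K$ is then a basis of $M_j|K$. The same holds with $i$ and $j$ interchanged, which gives (ii). □

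This settles the structure question of [4]. For matroids of rank one it is essentially the bipartite case of Sumner's theorem on randomly matchable graphs [14]. Let $U_{d,n}$ denote the uniform matroid of rank $d$ on $n$ elements.

**Corollary 4.2.** *Let $k\ge3$, and let $E$ be a disjoint union of $k$ bases of $M$. Then $k$ copies of $M$ form a complementary class if and only if $M$ is a direct sum of matroids $U_{d_t,kd_t}$.*

Thus for $k\geq3$ equal matroids, every complementary class which admits a partition is of the same type as the soccer club in [4, Example 4.2].

Next we show that complementary classes are forced by the Greedy method itself. No matroids are assumed here.

**Proposition 4.3.** *For any family $\mathscr P$ the following statements are equivalent.*

(a) *For all $c$ and $u$, every partition which no exchange improves minimizes $F_u$.*

(b) *For every ordering of $E$ and every sequence of the colours, one partition minimizes $F_u$ simultaneously for all nondecreasing $c$ and all nonincreasing $u$.*

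(c) *$\mathscr P$ is the matroid family of a complementary class.*

**Proof.** (c)⇒(a). Use Proposition 4.1. On a separator of kind (i) the rearrangement inequality applies. On one of kind (ii) we minimize a linear function over the bases of a single matroid, and a basis which no single exchange improves is optimal.

(a)⇒(b). Take an optimal partition for strictly monotone $c$ and $u$. The numbers (2) of its exchanges are nonnegative, and they remain so for all monotone $c$ and $u$.

(b)⇒(c). For fixed $c$ and for $u$ with distinct entries, one point of $Q_c$ is optimal for all vectors near $u$. As in the proof of Proposition 2.6, this implies (T).

Taking $u=\mathbf e_i$, we see that for every ordering of $E$ there is an elementwise smallest $i$-block. By Gale's theorem ([7], see [2, Section 1.3]) this property characterizes the systems of bases of matroids. So the $i$-blocks are the bases of a matroid $M_i$. By Lemma 2.7, $\mathscr P$ is the matroid family of $M_1,\dots,M_k$, and by Proposition 3.7 it is split.

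Since every basis of $M_i$ is an $i$-block, the pieces are common separators. Free pieces are of kind (i) and two-coloured pieces are of kind (ii). Now Proposition 4.1 applies. □

In the language of [2], statement (b) says that $\mathscr P$ is a flag matroid for every sequence of the colours.

## 5. Equal matroids and minimum variance

In this section $k\ge3$, and all $M_i$ equal one matroid $M$ of rank $r\geq1$ whose ground set is a disjoint union of $k$ bases. Blocks no longer depend on the colour. We minimize the sum of the variances,

$$V(P):=\sum_{i=1}^k\frac1r\sum_{e\in S_i}\Bigl(c(e)-\frac{c(S_i)}r\Bigr)^2=\frac1r\sum_{e\in E}c(e)^2-\frac1{r^2}\|x(P)\|^2. \tag{4}$$

Greedy partitions are taken for the sequence $1,\dots,k$. They are pairwise optimal for $V$. Indeed, for $i<j$ an $ij$-move yields $c(S_i')\ge c(S_i)$, and by symmetry also $c(S_j')\ge c(S_i)$. So both new sums lie between the old ones, and $\|x(P)\|$ does not increase.

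**Definition 5.1** (*layered matroid*). $M$ is *layered* if there is a chain $\emptyset=T_0\subset T_1\subset\dots\subset T_m=E$ such that each minor $(M|T_t)/T_{t-1}$ is a uniform matroid $U_{d_t,kd_t}$. The sets $T_t\setminus T_{t-1}$ are its *layers*.

For equal matroids the weak transfer property already determines the structure.

**Proposition 5.2.** *If the matroid family of $k\ge3$ copies of $M$ has property* (T₀), *then $M$ is layered.*

**Proof.** By the symmetric exchange property of bases [3], every element can be exchanged with an element of each other colour. So every component of every partition contains all $k$ colours. By Lemma 3.3(ii), moves do not change the components.

Let $\mathscr C$ be the set of partitions reachable by moves from a fixed one, and let $\Omega_1,\dots,\Omega_m$ be their components. By Lemma 3.3(i), $\mathscr C$ is invariant under the permutations of each $\Omega_t$. We call $(|X\cap\Omega_t|)_{t\le m}$ the *profile* of $X$. A vector is *admissible* if it is the profile of a set of a partition in $\mathscr C$. Admissible vectors have positive entries, and every set with an admissible profile is a block.

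*Step 1. No move within $\mathscr C$ changes a profile.*

Otherwise choose such a move which recolours as few elements as possible. Say it interchanges $A\subseteq S_1$ and $B\subseteq S_2$. No $\Omega_t$ meets both $A$ and $B$, since two such elements could be exchanged back. Hence no $12$-move at $P$ recolours a nonempty proper subset of $A\cup B$. By Lemma 3.1, $A\cup B$ is a single cycle $Z$.

Suppose that $B$ has two elements $b,b'$ in one $\Omega_t$, and take $g\in\Omega_t\cap S_3$. Follow $Z$ from $b$ to $b'$ and return by $b'\to g\to b$. Lemma 3.2(ii) yields a $12$-move within $Z-b'$ which recolours $b$, a contradiction. The same argument applies to $A$. So the move adds to the profile of $S_1$ a nonzero vector $v$ with entries $0,\pm1$.

Now let any partition in $\mathscr C$ have profiles $p_1,\dots,p_k$. Let $i\ne j$ and $w=\pm v$, and suppose that $p_i+w$ is admissible. Since $w\le p_j$, the set $S_i\cup S_j$ contains a block with profile $p_i+w$. By (T₀) there is an $ij$-move with

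$$(p_i,p_j)\longmapsto(p_i+w,\;p_j-w). \tag{5}$$

In particular $p_j-w$ is admissible.

Suppose that $p_1+v$ is admissible, as it is for $P$. By (5), $p_3-v$ is admissible, and $\mathscr C$ contains a partition with profiles $p_1+v,\,p_2-v,\,p_3,\dots,p_k$. Apply (5) to this partition with $i=3$, $j=1$ and $w=-v$. We find that $(p_1+v)+v$ is admissible. So the new partition fulfills the same assumption. By induction $p_1+nv$ is admissible for all $n\geq 0$, which is absurd.

Interchanging two whole sets is a move. Hence Step 1 shows that there is only one admissible vector $(d_1,\dots,d_m)$, and that $|\Omega_t|=kd_t$.

*Step 2. The components can be arranged as layers.*

Fix $P\in\mathscr C$. For $s\ne t$, draw an arrow from $s$ to $t$ if $D(P)$ has an arc from $\Omega_s$ to $\Omega_t\cap S_1$. These arcs depend only on $S_1$.

Suppose that some arrows form a cycle, and choose one arc for each of them. After permuting the sets $\Omega_s\setminus S_1$, we may assume that the chosen arcs start in $S_2$. By Lemma 3.3(i) they lie on a cycle of $D(P)$ within $U:=S_1\cup S_2$. Let $e\to f$ be one of the chosen arcs, with $e\in\Omega_s$.

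Let $\rho$ be the rank function of $M$. Every $T\subseteq U$ fulfills $|T|\le2\rho(T)$. In the case of equality both $T\cap S_1$ and $T\cap S_2$ span $T$. Then no arc within $U$ leaves $T$, so $T$ contains both of $e,f$ or neither. Hence for small $\varepsilon>0$ both vectors

$$y^{\pm}:=\tfrac12\chi_U\pm\varepsilon(\chi_e-\chi_f)$$

lie in the base polytope of $M|U$, where $\chi$ denotes incidence vectors. Thus $y^+=\chi_U-y^-$ lies in the base polytopes of $M|U$ and of its dual.

By Edmonds' theorem [6], the intersection of two base polytopes is the convex hull of the common bases. Each common basis $X$ defines a $12$-move at $P$, so $|X\cap\Omega_s|=d_s$ by Step 1. But $y^+(\Omega_s)=d_s+\varepsilon$, a contradiction.

We can therefore number the components so that all arrows point to smaller indices. Then $T_t:=\Omega_1\cup\dots\cup\Omega_t$ is spanned by $S_1\cap T_t$ and has rank $d_1+\dots+d_t$. Since every set with profile $(d_1,\dots,d_m)$ is a basis, the minor $(M|T_t)/T_{t-1}$ is $U_{d_t,kd_t}$. □

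**Proposition 5.3.** *Let $k\ge3$, and let the ground set of $M$ be a disjoint union of $k$ bases.*

(i) *If $M$ is layered, then for all costs every pairwise optimal partition, and in particular every Greedy partition, has minimum variance.*

(ii) *If $M$ is not layered, then for every $\lambda>0$ there are costs for which every Greedy partition has more than $\lambda$ times the minimum variance. Moreover, there are 0–1 costs for which the minimum variance is zero and some pairwise optimal partition has positive variance.*

**Proof.** (i) Since $|T_t|=k\rho(T_t)$, each set of a feasible partition has exactly $d_t$ elements in layer $t$. Conversely, every such set is a basis.

Let $P$ be pairwise optimal, and number its sets so that $c(S_1)\le\dots\le c(S_k)$. Suppose that $i<j$ and that $e\in S_i$ and $f\in S_j$ lie in one layer. If $c(e)>c(f)$, their exchange increases $\|x(P)\|$, which is impossible by (4). So every layer is distributed in sorted order, and this determines $x(P)$. Hence all pairwise optimal partitions have the same variance, and the optimal partitions are among them.

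(ii) By Proposition 5.2 there are a partition $P$ and a block $X\subseteq U:=S_1\cup S_2$ such that $U\setminus X$ is not a basis. Let $c$ be $-\varepsilon$ on $X$, zero on $U\setminus X$, and $1$ elsewhere. Then $V(P)\le\varepsilon^2/2$.

For $\varepsilon>0$ every Greedy partition begins with $X$. So neither the Greedy partitions nor their variances depend on $\varepsilon$. Since $U\setminus X$ is not a basis, each of them has a set containing both costs $0$ and $1$. Its variance is therefore positive. Letting $\varepsilon\to0$ proves the first claim. By continuity these partitions remain pairwise optimal for $\varepsilon=0$, which proves the second. □

**Example 5.4.** Let a connected graph be the union of $k\ge3$ edge-disjoint spanning trees. The matroid $U_{d,kd}$ is graphic only for $d=1$. So case (i) holds if and only if the graph can be reduced to one vertex by repeatedly contracting a bundle of $k$ parallel edges. In particular, if the graph is simple and has an edge, case (ii) holds.

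## 6. Conclusion

We have determined the partitioning problems with basis constraints for which pairwise optimality implies optimality for all functions $F_u$. Wherever three or more sets compete for the same element, only size constraints may be in effect. This also gives the structure of complementary classes and, for $k\geq3$ equal matroids, the exact range of the Greedy method for the variance.

Several questions remain. Our proofs use a fixed shape, and we have no corresponding result for partitions into independent sets. One may also ask which matroids allow an optimal partition to be found by improving three sets at a time when $k\geq4$. Finally, Example 2.8 raises the problem of describing all families with property (T) when no matroids are given.

## References

[1] H. Akrami, S. Liu, R. Raj and L.A. Végh, Matroids are equitable, arXiv:2507.12100 (2025).

[2] A.V. Borovik, I.M. Gelfand and N. White, Coxeter Matroids (Birkhäuser, Boston, 2003).

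[3] R.A. Brualdi, Comments on bases in dependence structures, Bull. Austral. Math. Soc. 1 (1969) 161–167.

[4] R.E. Burkard and E.Y. Yao, Constrained partitioning problems, Discrete Appl. Math. 28 (1990) 21–34.

[5] A.K. Chakravarty, J.B. Orlin and U.G. Rothblum, A partitioning problem with additive objective with an application to optimal inventory groupings for joint replenishment, Oper. Res. 30 (1982) 1018–1022.

[6] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications (Gordon and Breach, New York, 1970) 69–87.

[7] D. Gale, Optimal assignments in an ordered set: an application of matroid theory, J. Combin. Theory 4 (1968) 176–180.

[8] B. Gao, F.K. Hwang, W.-C.W. Li and U.G. Rothblum, Partition polytopes over 1-dimensional points, Math. Programming 85 (1999) 335–362.

[9] F.K. Hwang, U.G. Rothblum and Y.-C. Yao, Localizing combinatorial properties of partitions, Discrete Math. 160 (1996) 1–23.

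[10] F.K. Hwang, J. Sun and E.Y. Yao, Optimal set partitioning, SIAM J. Algebraic Discrete Methods 6 (1985) 163–170.

[11] Y. Kawase, K. Kimura, K. Makino and H. Sumita, Optimal matroid partitioning problems, arXiv:1710.00950 (2017).

[12] T. Oki and T. Schwarcz, Generalizing the multiple exchange property for matroid bases, arXiv:2511.16021 (2025).

[13] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency (Springer, Berlin, 2003).

[14] D.P. Sumner, Randomly matchable graphs, J. Graph Theory 3 (1979) 183–186.
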